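\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\texttt{OPT}_{v,u,\mu}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{\delta}}

\title{Short Proofs for Differentially Private Bayesian Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that uses personal data to influence advertisers must also limit what its messages reveal about any one user. Pan, Wu, Xu and Zheng modeled this problem as Bayesian persuasion under differential privacy and obtained three main theorems: a constant utility gap between pure and approximate privacy, a concave hull characterization of optimal schemes, and a polynomial-time algorithm for many receivers. We give short proofs of all three at full strength.

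The utility gap follows from one linear equation once the prior is described by a likelihood ratio, and the same computation improves the bound. The characterization follows from a finite linear program and a linear dependence argument. The algorithm becomes a single flow program of polynomial size, with no dual program or separation oracle. The only outside result we need, beyond elementary facts, is that linear programs can be solved in polynomial time.
\end{abstract}

\section{Introduction}
Suppose a platform tells an advertiser whether an advertising slot is worth buying. The platform would like to say ``buy'' as often as possible, but the advertiser listens only if the advice carries enough evidence about the user who will see the advertisement. That evidence is exactly what the user would like to keep private.

The platform's side of this problem is Bayesian persuasion \cite{KG}, in which a \emph{sender} commits to a \emph{signaling scheme} in order to steer a \emph{receiver}. The user's side is captured by differential privacy \cite{DMNS,DKMMN}. Pan, Wu, Xu and Zheng \cite{PWXZ} combined the two. They asked how much privacy costs the sender, what an optimal private scheme looks like, and how to compute one.

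In this paper, we give simpler proofs of their answers. They designate three theorems as main results, so we prove all three, using none of their lemmas. Our method is to work with the probabilities of action recommendations, in which every constraint is linear, and to bring in posteriors only when a statement is about them.

\subsection{Outline of Main Results}
Theorem numbers and descriptions of proofs in \cite{PWXZ} refer to the arXiv version of February 2024.

The first result is the utility gap (Theorem~\ref{thm:gap}; Theorem~3.4 in \cite{PWXZ}). The original proof obtains a prior from the intermediate value theorem. It then bounds the privacy loss and the payoff through chains of estimates on rational functions of two posteriors. We use the same kind of scheme, but describe the prior by the likelihood ratio $r$ needed to convince the receiver. The prior and the receiver's threshold then drop out of the calculation, and what remains is the equation $1-x=e^{\epsilon_2}(1-rx)$. This also shows that a factor $1+\delta$ in the original bound can be removed (Corollary~\ref{cor:gap}).

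The second result is the concave hull characterization (Theorem~\ref{thm:char}; Theorem~4.7 in \cite{PWXZ}). It was originally deduced from two general theorems on constrained information design. We prove it directly. The saving is smallest here, since we keep the geometric idea behind those theorems. What we avoid is their existence theory for upper semicontinuous objectives over distributions of posteriors, because a finite linear program already supplies an optimal scheme.

The third result is the algorithm for many receivers (Theorem~\ref{thm:alg}; Theorem~5.6 in \cite{PWXZ}). The original proof shrinks the state space through three lemmas and a binomial double count. It then dualizes an exponentially large program, builds a separation oracle, and recovers a primal solution by the ellipsoid method. We shrink the state space by one averaging step. We then observe that a random action profile is a random path in a small graph, so the sender's problem is a linear program over flows.

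\subsection{Related Work}
The most closely related work is \cite{PWXZ}, to which the model and the three theorems are due. We know of no earlier simplification of its proofs. The strategy for the utility gap is also theirs: place the prior just out of reach of pure privacy, put one posterior at the receiver's threshold, and put the other at the limit allowed by pure $\epsilon_2$-privacy. The tools we use are standard, and our contribution is to show how little of them these theorems require.

The reduction to action recommendations goes back to Kamenica and Gentzkow \cite{KG}. Reading privacy as linear inequalities on the two error probabilities of a test is due to Wasserman and Zhou \cite{WZ} and to Kairouz, Oh and Viswanath \cite{KOV}. Concave hulls with one extra coordinate per constraint were introduced by Le Treust and Tomala \cite{LT}, who also bound the number of signals by the number of actions. Doval and Skreta \cite{DS} extended the method to many constraints, and Babichenko, Talgam-Cohen and Zabarnyi \cite{BTZ} studied it further. The slack vector and the Carath\'eodory step in Section~\ref{sec:char} follow \cite{LT,DS}.

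On the algorithmic side, Schmutte and Yoder \cite{SY} showed that, under pure privacy and a symmetric prior, a publisher of binary data can restrict attention to the count of ones. Awan and Slavkovi\'c \cite{AS} prove a similar reduction for private hypothesis tests, and averaging over permutations is a familiar way to obtain such results. The separation oracle approach to many receivers appears in Dughmi and Xu \cite{DX}. Without privacy constraints, programs of polynomial size were given by Babichenko and Barman \cite{BB} for two states and monotone anonymous utilities, and by Zhou, Nguyen and Xu \cite{ZNX} for singleton congestion games. Both record the receivers' marginals separately for each total. To recover a scheme, the former uses an iterative assignment of probability mass and the latter uses integrality of bipartite flows. We record running totals instead, so that recovering a scheme only requires subtracting paths. We borrow this layered graph from Behnezhad et al.\ \cite{BDDHS}, who used it to remove the ellipsoid method from the Colonel Blotto game.

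\section{Model and Preliminaries}
\subsection{Basic Setting}
The \emph{state} $\theta\in\Theta\subseteq\{0,1\}^n$ lists the types of $n$ agents and is drawn from a common prior $\mu$. Each of $N$ receivers chooses an action from a finite set $A$. When the action profile is $\ba=(a_1,\dots,a_N)$, receiver $i$ gets $u_i(a_i,\theta)$ and the sender gets $v(\ba,\theta)$. We drop the index $i$ when $N=1$.

A \emph{scheme} is a map $\pi:\Theta\to\Delta(S^N)$, where $S$ is a countable set of signals. Receiver $i$ sees only the $i$th signal, whose distribution in state $\theta$ is written $\pi_i(\cdot|\theta)$. On seeing $s$, she takes a best response, meaning an action $a$ that maximizes $\sum_\theta\mu(\theta)\pi_i(s|\theta)u_i(a,\theta)$. As in the programs of \cite{PWXZ}, the sender decides which best response is taken at each signal.

\subsection{Privacy Constraints}
Let $X$ be the set of ordered pairs of states that differ in exactly one bit.

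\begin{definition}[\cite{DMNS,DKMMN}]
For $\epsilon,\delta\geq0$, a scheme is \emph{$(\epsilon,\delta)$-private} if
\[
\pi_i(W|\theta)\leq e^\epsilon\pi_i(W|\theta')+\delta
\qquad\text{for all } i,\ W\subseteq S \text{ and } (\theta,\theta')\in X.
\]
Privacy is \emph{pure} when $\delta=0$ and \emph{approximate} when $\delta>0$.
\end{definition}

As in \cite{PWXZ}, the requirement applies to each receiver's signal separately.

\subsection{Sender's Objective}
The sender maximizes her expected payoff over all $(\epsilon,\delta)$-private schemes. If the signals are recommended actions, this is the following linear program.
\begin{equation}\label{lp:direct}
\begin{aligned}
\max_\pi\quad&\sum_{\theta}\sum_{\ba}\mu(\theta)\pi(\ba|\theta)v(\ba,\theta)\\
\text{s.t.}\quad
&\sum_\theta\mu(\theta)\pi_i(a|\theta)\bigl(u_i(a,\theta)-u_i(a',\theta)\bigr)\geq0
&&\text{for all } i \text{ and } a,a'\in A,\\
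&\pi_i(W|\theta)\leq e^\epsilon\pi_i(W|\theta')+\delta
&&\text{for all } i,\ W\subseteq A,\ (\theta,\theta')\in X,\\
&\pi(\cdot|\theta)\in\Delta(A^N)
&&\text{for all }\theta.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:direct}
Program~\eqref{lp:direct} has an optimal solution, and each optimal solution is optimal among all $(\epsilon,\delta)$-private schemes.
\end{lemma}
\begin{proof}
A feasible point is a private scheme whose recommendations are best responses. Conversely, take any private scheme and replace each signal by the action it induces. The payoff is unchanged. The first constraint follows by summing over the signals that induce $a$, and the second is the privacy inequality for the preimage of $W$. Finally, the feasible set is compact, and it contains the scheme that always recommends fixed best responses to the prior.
\end{proof}

\section{Privacy-Utility Tradeoffs}\label{sec:gap}
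In this section there is one agent and one receiver, and $\Theta=A=\{0,1\}$. We identify a belief with the probability it gives to state $1$. Appendix~\ref{app:gap} contains the proofs.

\begin{definition}[\cite{PWXZ}]
A pair $(v,u)$ belongs to $\Gamma$ if $v(a,\theta)=a$ and, for some threshold $t\in(0,1)$, the receiver takes action $1$ exactly when her posterior is at least $t$.\footnote{The range $0<t<1$ is implicit in \cite{PWXZ}. It is needed, since the gap below is $0$ when $t=0$ and at most $\delta$ when $t=1$.}
\end{definition}

We write $\OPT(\epsilon,\delta)$ for the sender's optimal utility under $(\epsilon,\delta)$-privacy.

\subsection{Warm-up: Priors as Likelihood Ratios}
For $r>1$, consider the prior
\[
\mu_r=\frac{t}{t+r(1-t)},
\]
whose odds are $1/r$ times the threshold odds $t/(1-t)$. Bayes' rule multiplies the odds by $\pi(s|1)/\pi(s|0)$. Under this prior, a signal $s$ of positive probability therefore induces action $1$ if and only if
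\begin{equation}\label{eq:ratio}
\pi(s|1)\geq r\,\pi(s|0).
\end{equation}
Like the privacy constraints, this condition is linear in $\pi$.

\subsection{Utility Gaps}
The hypothesis in \cite{PWXZ} is that $\epsilon_1-\epsilon_2\leq C\delta$ for some $C<1$. Since $\delta>0$, this is the same as $\epsilon_1-\epsilon_2<\delta$.

\begin{theorem}\label{thm:gap}
Let $(v,u)\in\Gamma$, $\epsilon_1,\epsilon_2\geq0$ and $\delta>0$, with $\epsilon_1-\epsilon_2<\delta$. Then some prior $\mu$ satisfies
\[
\OPT(\epsilon_2,\delta)-\OPT(\epsilon_1,0)\geq\frac{e^{\epsilon_2}-1}{(1+\delta)e^{\epsilon_1+\epsilon_2}-1}.
\]
\end{theorem}

The proof takes $r$ slightly above $e^{\epsilon_1}$, so that pure privacy rules out \eqref{eq:ratio}. Under approximate privacy, the sender recommends action $1$ with probability $x$ in state $0$ and $rx$ in state $1$, where $1-x=e^{\epsilon_2}(1-rx)$. Letting $r$ approach $e^{\epsilon_1}$ gives a better bound.

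\begin{corollary}\label{cor:gap}
If in addition $\epsilon_1,\epsilon_2>0$, then for some prior the gap exceeds $(e^{\epsilon_2}-1)/(e^{\epsilon_1+\epsilon_2}-1)$. When $\epsilon_1=\epsilon_2=\epsilon$, this bound is $1/(1+e^\epsilon)$ for every $\delta>0$.
\end{corollary}

\begin{example}
An advertiser buys when the user is a target customer with probability at least $t=1/2$. Let $e^{\epsilon_1}=e^{\epsilon_2}=2$, $\delta=0.01$ and $r=2.02$, so that the prior is $50/151$. Under pure privacy the platform never sells. Under approximate privacy it can say ``buy'' with probability $101/152$ for a target customer and $50/152$ for anyone else, and it sells with probability about $0.44$.
\end{example}

\section{Characterization of Optimal Private Schemes}\label{sec:char}
We now allow any number of agents and actions, with one receiver. Let $k=|\Theta|$ and $m=|X|$. The prior has full support, as the definition of the region below requires. Let $V(q)$ be the sender's expected payoff at posterior $q$ when the receiver takes the best response that the sender prefers.

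\paragraph{The enlarged posterior space}
Define $g:\Delta(\Theta)\to\mathbb{R}^m$ by
\[
g_{\theta,\theta'}(q)=\max\left\{0,\ \frac{q(\theta)}{\mu(\theta)}-e^\epsilon\frac{q(\theta')}{\mu(\theta')}\right\},
\qquad(\theta,\theta')\in X.
\]
The region and the objective function of \cite{PWXZ} are
\[
C(\mu,\epsilon)=\{(q,\gamma)\in\Delta(\Theta)\times\mathbb{R}^m:\gamma\geq g(q)\},
\qquad F(q,\gamma)=V(q).
\]
Let $\bd=(\delta,\dots,\delta)\in\mathbb{R}^m$. A \emph{splitting} is a finite or countable family of points $z_s=(q_s,\gamma_s)\in C(\mu,\epsilon)$ and weights $\tau_s>0$ with $\sum_s\tau_s=1$ and $\sum_s\tau_sz_s=(\mu,\bd)$. Its \emph{value} is $\sum_s\tau_sF(z_s)$. The concave hull $\overline F(\mu,\bd\mid C(\mu,\epsilon))$ is the supremum of these values. We write $S_F$ for the set of points of a splitting that attains it. This set need not be unique.

\begin{lemma}\label{lem:split}
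Positive weights $\tau_s$ and beliefs $q_s$ are the signal probabilities and posteriors of an $(\epsilon,\delta)$-private scheme if and only if they can be completed to a splitting by some vectors $\gamma_s$.
\end{lemma}
\begin{proof}
By Bayes' rule, the only candidate is $\pi(s|\theta)=\tau_sq_s(\theta)/\mu(\theta)$, and this is a scheme exactly when $\sum_s\tau_sq_s=\mu$. The quantity $\pi(W|\theta)-e^\epsilon\pi(W|\theta')$ is largest when $W$ consists of the signals that contribute positively, and it then equals $\sum_s\tau_sg_{\theta,\theta'}(q_s)$. So privacy says that the slack
\[
d=\bd-\sum_s\tau_sg(q_s)
\]
is nonnegative. This holds for any splitting, because $\gamma_s\geq g(q_s)$. Conversely, if $d\geq0$, take $\gamma_s=g(q_s)+d$.
\end{proof}

\begin{theorem}\label{thm:char}
The sender's optimal utility under $(\epsilon,\delta)$-privacy is $\overline F(\mu,\bd\mid C(\mu,\epsilon))$. Moreover:
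\begin{itemize}
\item The concave hull is attained on a set $S_F$ of at most $\min\{|A|,\,k+m\}$ points.
\item Some optimal scheme has one signal for each $(q,\gamma)\in S_F$, and that signal induces the posterior $q$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:split}, private schemes and splittings achieve the same values. By Lemma~\ref{lem:direct}, the best value is attained with at most $|A|$ points. Take an optimal splitting with as few points as possible.

We claim that its points are linearly independent in $\mathbb{R}^{k+m}$. Suppose that $\sum_sc_sz_s=0$ with $c\neq0$, and choose the sign of $c$ so that $\sum_sc_sF(z_s)\geq0$. Adding the first $k$ coordinates gives $\sum_sc_s=0$, so some $c_s$ is negative. Increase $\lambda$ from $0$ until one of the weights $\tau_s+\lambda c_s$ first vanishes. The result is a splitting with fewer points and no smaller value, a contradiction.

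Hence the points are distinct and number at most $k+m$. Lemma~\ref{lem:split} turns them into the required scheme.
\end{proof}

Appendix~\ref{app:renyi} carries this proof over to R\'enyi differential privacy.

\section{Algorithmics of Optimal Private Schemes}\label{sec:alg}
We return to $N$ receivers and fix the number of actions $|A|$. Program~\eqref{lp:direct} is too large to solve directly, since it has exponentially many states and exponentially many action profiles. We remove these two obstacles in turn. The two lemmas of this section are proved in Appendix~\ref{app:alg}.

Let $\phi(\theta)=\sum_j\theta_j$. The \emph{tally} of an action profile is the vector that records how many receivers take each action. For binary actions, the following are the assumptions of \cite{PWXZ}.

\begin{assumption}\label{as:agents}
The set $\Theta$ is closed under permutations of the agents, and $\mu$, $v$ and every $u_i$ depend on $\theta$ only through $\phi(\theta)$.\footnote{Closure of $\Theta$ is implicit in the counting argument of \cite{PWXZ}. If $\Theta$ is instead an arbitrary, explicitly listed set, this assumption can be dropped altogether: use one flow per state in Program~\eqref{lp:flow}.}
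\end{assumption}

\begin{assumption}\label{as:receivers}
The payoff $v$ depends on the action profile only through its tally.
\end{assumption}

\paragraph{Reducing the states}
Permuting the agents maps optimal solutions to optimal solutions, and averaging these gives the following.

\begin{lemma}\label{lem:sym}
Under Assumption~\ref{as:agents}, Program~\eqref{lp:direct} has an optimal solution in which $\pi(\cdot|\theta)$ depends only on $\phi(\theta)$.
\end{lemma}

For such schemes, Program~\eqref{lp:direct} keeps its form with the counts $\omega\in\phi(\Theta)$ as states. Here $\mu(\omega)$ is the total prior mass of $\phi^{-1}(\omega)$, and two counts are adjacent when they differ by one. The input to the algorithm consists of the tables $\mu(\omega)$, $u_i(a,\omega)$ and $v(h,\omega)$, where $h$ ranges over tallies, together with $e^\epsilon$ and $\delta$. All are given as rational numbers.

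\paragraph{Reducing the action profiles}
Imagine issuing the recommendations one receiver at a time while keeping a running tally. This defines a graph whose nodes are the vectors $h\in\mathbb{Z}_{\geq0}^A$ with coordinate sum $|h|\leq N$. The \emph{root} is $0$, and the \emph{terminals} are the nodes with $|h|=N$. For each nonterminal $h$ and each $a\in A$, there is an edge out of $h$ that adds one to coordinate $a$. We label it $(|h|+1,a)$. The number $E$ of edges is at most $|A|N^{|A|}$, and it equals $N(N+1)$ for binary actions.

By a \emph{path} we mean a path from the root to a terminal. Paths correspond one-to-one to action profiles: the path of $\ba$ has labels $(1,a_1),\dots,(N,a_N)$ and ends at the tally of $\ba$. A \emph{unit flow} is a nonnegative weighting of the edges in which weight $1$ leaves the root and inflow equals outflow at every other nonterminal node. The next lemma is the classical flow decomposition \cite{FF}.

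\begin{lemma}\label{lem:flow}
The probabilities with which a random path uses the edges form a unit flow. Conversely, every unit flow arises in this way from a distribution on at most $E$ paths. For a rational flow, this distribution can be found in polynomial time.
\end{lemma}

For a flow $f$, let $f[i,a]$ be the total weight of the edges labeled $(i,a)$, and let $f[i,W]=\sum_{a\in W}f[i,a]$. Let $f[h]$ be the weight entering the terminal $h$. Consider the following program, with one flow for each count.
\begin{equation}\label{lp:flow}
\begin{aligned}
\max_f\quad&\sum_\omega\sum_{|h|=N}\mu(\omega)f_\omega[h]\,v(h,\omega)\\
\text{s.t.}\quad
&\sum_\omega\mu(\omega)f_\omega[i,a]\bigl(u_i(a,\omega)-u_i(a',\omega)\bigr)\geq0
&&\text{for all } i \text{ and } a,a'\in A,\\
&f_\omega[i,W]\leq e^\epsilon f_{\omega'}[i,W]+\delta
&&\text{for all } i,\ W\subseteq A,\ |\omega-\omega'|=1,\\
&f_\omega\text{ is a unit flow}
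&&\text{for all }\omega.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:alg}
Under Assumptions~\ref{as:agents} and~\ref{as:receivers}, an optimal $(\epsilon,\delta)$-private scheme can be computed in polynomial time. The output lists, for each count $\omega$, at most $E$ action profiles and their probabilities.
\end{theorem}
\begin{proof}
View $\pi(\cdot|\omega)$ as a random path, and let $f_\omega$ be its flow. Then $f_\omega[i,a]=\pi_i(a|\omega)$, and $f_\omega[h]$ is the probability of the tally $h$. So $\pi$ is feasible for Program~\eqref{lp:direct} exactly when $f$ is feasible for Program~\eqref{lp:flow}, and the two objectives agree. By Lemma~\ref{lem:flow}, every family of unit flows comes from some $\pi$. By Lemmas~\ref{lem:direct} and~\ref{lem:sym}, decomposing an optimal $f$ into paths therefore gives an optimal private scheme.

Program~\eqref{lp:flow} has at most $(n+1)E$ variables and polynomially many constraints. An exact optimum of a feasible, bounded linear program with rational data can be found in time polynomial in its encoding length \cite{Kar}.
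\end{proof}

\paragraph{Partial privacy}
The model of \cite{PWXZ} also allows only the agents in a set $M$ to be protected, so that $X$ contains only the pairs that differ at a bit of $M$. Section~\ref{sec:char} uses no property of $X$ and applies unchanged. In this section, let $\phi$ count the ones inside and outside $M$ separately, and use only the permutations that preserve $M$. Two pairs of counts are adjacent when the first counts differ by one and the second counts agree. The same proofs then apply, with at most $(n+1)^2$ flows.

\section{Conclusion}
We have proved the three main theorems of differentially private Bayesian persuasion by choosing variables in which the constraints stay linear: recommendation probabilities for the utility gap, weights on enlarged posteriors for the characterization, and flows for the algorithm. The flow program relies on privacy being imposed on each receiver separately. A natural next question is whether a similarly small program exists when receivers can pool their signals.

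\appendix

\section{Extension to R\'enyi Differential Privacy}\label{app:renyi}
Fix $\alpha>1$. For $x\geq0$ and $y>0$, let $\psi(x,y)=x^\alpha y^{1-\alpha}$. Set $\psi(0,0)=0$, and $\psi(x,0)=\infty$ for $x>0$. A scheme for one receiver is \emph{$(\alpha,\epsilon)$-R\'enyi private} \cite{Mir} if
\[
\sum_s\psi\bigl(\pi(s|\theta),\pi(s|\theta')\bigr)\leq e^{(\alpha-1)\epsilon}
\qquad\text{for all }(\theta,\theta')\in X.
\]

\begin{proposition}
Theorem~\ref{thm:char} holds for $(\alpha,\epsilon)$-R\'enyi privacy, with $e^{(\alpha-1)\epsilon}$ in place of $\delta$ and with $g_{\theta,\theta'}(q)=\psi\bigl(q(\theta)/\mu(\theta),\,q(\theta')/\mu(\theta')\bigr)$.
\end{proposition}
\begin{proof}
We have $\psi(x,y)=\sup_{\lambda\geq0}\{\alpha\lambda^{\alpha-1}x-(\alpha-1)\lambda^\alpha y\}$. As a supremum of linear functions, $\psi$ is countably subadditive, lower semicontinuous and positively homogeneous. The first property shows that merging signals preserves privacy. The second shows that the feasible recommendation schemes form a closed set. So Lemma~\ref{lem:direct} holds with the new privacy constraint. The third turns the sum above into $\sum_s\tau_sg_{\theta,\theta'}(q_s)$, so Lemma~\ref{lem:split} holds too. The proof of Theorem~\ref{thm:char} uses only these two lemmas.
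\end{proof}

\section{Missing Proofs in Section~\ref{sec:gap}}\label{app:gap}
\subsection{Proof of Theorem~\ref{thm:gap}}
Put $b=e^{\epsilon_2}$. Since $\epsilon_1<\epsilon_2+\delta$ and $\delta>0$, we can choose $r$ with
\[
e^{\epsilon_1}<r\leq\min\{e^\delta b,\ (1+\delta)e^{\epsilon_1}\}.
\]
Let $\mu=\mu_r$. Under $(\epsilon_1,0)$-privacy, every signal has $\pi(s|1)\leq e^{\epsilon_1}\pi(s|0)$, so no signal of positive probability satisfies \eqref{eq:ratio}. Hence $\OPT(\epsilon_1,0)=0$.

Now let $x=(b-1)/(rb-1)$, which lies in $[0,1)$ and solves
\begin{equation}\label{eq:x}
1-x=b(1-rx).
\end{equation}
In particular, $x\leq rx<1$. Send signal $1$ with probability $x$ in state $0$ and $rx$ in state $1$, and send signal $0$ otherwise. To verify $(\epsilon_2,\delta)$-privacy, it suffices to bound the probability of each signal in the state where it is more likely. For signal $0$, this is \eqref{eq:x}. For signal $1$, we have $b\geq e^{-\delta}r\geq(1-\delta)r$, and so
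\[
rx-bx\leq\delta rx\leq\delta.
\]
Signal $1$ satisfies \eqref{eq:ratio} and has probability at least $x$ in both states. Therefore
\[
\OPT(\epsilon_2,\delta)\geq x=\frac{b-1}{rb-1}\geq\frac{e^{\epsilon_2}-1}{(1+\delta)e^{\epsilon_1+\epsilon_2}-1},
\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}
The scheme above sends signal $1$ with total probability
\[
(1-\mu_r)x+\mu_r\,rx=\frac{r}{t+r(1-t)}\cdot\frac{b-1}{rb-1}.
\]
Let $r$ decrease to $e^{\epsilon_1}>1$. The second factor tends to the claimed bound, which is positive, and the first tends to a number greater than $1$. \qed

\section{Missing Proofs in Section~\ref{sec:alg}}\label{app:alg}
\subsection{Proof of Lemma~\ref{lem:sym}}
Let $\pi$ be optimal. A permutation $\sigma$ of the agents preserves $X$, the prior and all payoffs, so $\theta\mapsto\pi(\cdot|\sigma\theta)$ is also feasible and optimal. Since the program is linear, so is the average
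\[
\bar\pi(\cdot|\theta)=\frac1{n!}\sum_\sigma\pi(\cdot|\sigma\theta).
\]
Two states with the same number of ones are permutations of each other, so $\bar\pi$ agrees on them. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}
The indicator of a path is a unit flow, and hence so is any average of such indicators.

Conversely, take a unit flow. As long as some edge has positive weight, conservation lets us extend it backward to the root and forward to a terminal along edges of positive weight. Give this path a probability equal to its smallest edge weight, and subtract that amount from each of its edges. Conservation is preserved and at least one more edge becomes zero, so the flow is exhausted within $E$ rounds. The probabilities sum to $1$, because each path uses exactly one edge out of the root. If the flow has common denominator $D$, then every number that occurs is a multiple of $1/D$ in $[0,1]$, so the procedure runs in polynomial time. \qed

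\end{document}
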